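\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ang}{ang}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Sample Complexity Bound for\\ Circulant Binary Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circulant binary embedding encodes a unit vector by the signs of $k$ coordinates of a random convolution. A theorem of Oymak states that $k\sim\delta^{-3}\log N$ such signs preserve the angles among $N$ incoherent points up to an error $\delta$. We give a proof that takes about a page. One polar decomposition couples the circulant measurements of two points with measurements that have exactly the law produced by a dense Gaussian matrix. It then remains to count the signs on which the two disagree. The only tail bounds used are Hoeffding's inequality and Gaussian concentration. The argument gives the full theorem under weaker hypotheses: the rows can be chosen arbitrarily, differences of points need not be incoherent, and $k\sim\delta^{-2}\log N$ is enough.
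\end{abstract}

\section{Introduction}

The goal of binary embedding is to replace unit vectors $v_1,\dots,v_N\in\R^n$ by short strings of signs from which their angles can be read off. Write $d_H$ for the Hamming distance on $\{\pm1\}^k$ and put $\ang(x,y)=\pi^{-1}\arccos(x^*y)$. We look for a matrix $A\in\R^{k\times n}$ such that
\begin{equation}\label{goal}
\big|k^{-1}d_H(\sgn(Ax),\sgn(Ay))-\ang(x,y)\big|\le\delta
\end{equation}
for all $x,y\in\{v_i\}_{i=1}^N$. If $A$ has independent standard normal entries, the Hamming distance is binomial and $k\sim\delta^{-2}\log N$ suffices. A faster choice, which can be applied in time $O(n\log n)$, is the circulant projection $A=RC_h\diag(r)$. Its ingredients are the following.
\begin{itemize}
\item The vectors $h,r\sim\Nn(0,I_n)$ are independent.
\item The rows of $C_h$ are the cyclic shifts of $h$, that is, $(C_h)_{sj}=h_{j-s}$ with indices modulo $n$.
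\item The operator $R$ keeps $k$ distinct rows $s_1,\dots,s_k$, chosen independently of $h$ and $r$.
\end{itemize}
All rows of this matrix are built from the same two vectors, so the bits are dependent. Oymak \cite{oymak} showed that a number of bits linear in $\log N$ still suffices when the points are incoherent.

\medskip
\noindent{\bf Contributions:} We derive Oymak's theorem from one elementary lemma. It states that $(Ax,Ay)$ is close in Euclidean norm to a Gaussian vector with the same covariance. That Gaussian vector consists of $k$ independent pairs, each with correlation exactly $x^*y$, so the argument for dense matrices applies to it unchanged. The circulant structure enters only through the fact that different cyclic diagonals of a matrix are disjoint.

\subsection{Related Literature}

Earlier work either analyzes the circulant map as it stands or alters the embedding.

\smallskip
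\noindent$\bullet$ {\bf Analyses of the circulant map:} Yu et al.\ \cite{yu} obtained $k\sim\delta^{-2}\log^2N$ for incoherent, well separated points and Rademacher $r$; see also Choromanska et al.\ \cite{choromanska}. The strategy is to condition on $r$ and compare the shifts of $\diag(r)x$ and $\diag(r)y$ with a nearby system of mutually orthogonal pairs. Oymak \cite{oymak} refined it to reach $\log N$. His proof combines the Hanson--Wright inequality, a trace moment bound for circulant matrices, two variants of Tropp's theorem on random subdictionaries, a Gram--Schmidt procedure, and estimates for the resulting changes of angle. Kim, Kim and Choi \cite{kim} extend the earlier framework and report $k\sim\delta^{-2}\log N$. We therefore claim no priority for the exponent $2$, and we have not compared their hypotheses with ours. Dirksen and Stollenwerk \cite{ds} bound the variance of the Hamming distance without assuming incoherence, which does not by itself give exponential tails.

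\smallskip
\noindent$\bullet$ {\bf Other fast embeddings:} Guarantees are also known when the Hamming distance is replaced by a median over blocks \cite{yi,ds}, when a second circulant layer and random thresholds are added \cite{dms}, and when only one of the two vectors is quantized after a Hadamard-based projection \cite{kn}. These results concern different maps or estimators.

\smallskip
We keep several ideas from this literature. Conditioning on $r$ and passing to a nearby orthogonal system come from \cite{yu,choromanska}. The remark that an inner product of shifts is small when just one of the two vectors is incoherent accompanies \cite[Lemma 7]{yu}. The Lipschitz dependence on $r$ and the counting of sign changes with a margin come from \cite{oymak}. What we change is the orthogonalization: we move all vectors at once to the nearest system with the ideal Gram matrix, and study the length of this move as a single Lipschitz function. This length is the Bures--Wasserstein distance between the two Gram matrices, whose link with the polar decomposition is classical \cite{bhatia}. Square roots of covariances have been used in a similar way for other conditionally Gaussian vectors, for example in \cite{basteri}. The proofs below invoke no result from any of these papers.

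\section{Main results}

Let $v_1,\dots,v_N\in\R^n$ be distinct unit vectors. Since \eqref{goal} always holds for $\delta\ge1$, we assume $0<\delta<1$. The hypotheses in \cite{oymak} involve the coherence
\[
\rho_{cross}=\max\Big\{\max_i\|v_i\|_\infty,\ \max_{i\ne j}\frac{\|v_i-v_j\|_\infty}{\|v_i-v_j\|_2}\Big\}.
\]

\begin{condition}\label{cond}
For sufficiently large absolute constants $c_1,c_2,c_3$,
\begin{enumerate}
\item $k>c_1\delta^{-3}\log N$,
\item $c_2\delta k\rho_{cross}\log n<1$,
\item $\delta\ge c_3k\rho_{cross}$.
\end{enumerate}
\end{condition}

\begin{theorem}[{Oymak \cite[Theorem 2.2]{oymak}}]\label{original}
Let $A=RC_h\diag(r)$, with the $k$ rows chosen uniformly at random, and assume Condition \ref{cond}. With probability at least $1-\exp(-c_4\delta^3k)$, inequality \eqref{goal} holds for all $x,y\in\{v_i\}_{i=1}^N$. Here $c_4>0$ is an absolute constant.
\end{theorem}

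We prove the following stronger statement. Its constant has not been optimized.

\begin{theorem}\label{main}
Let $A=RC_h\diag(r)$, with any fixed set of $k$ rows. Suppose that $\|v_i\|_\infty\le\rho$ for all $i$, and put
\[
t=c\min\Big\{\delta^2k,\ \frac{\delta^3}{k\rho^2}\Big\},\qquad c=\frac1{50000}.
\]
Then each pair $x,y\in\{v_i\}_{i=1}^N$ violates \eqref{goal} with probability at most $5e^{-t}$. If $t\ge6\log N$, then all pairs satisfy \eqref{goal} with probability at least $1-e^{-t/2}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{original} from Theorem \ref{main}]
Let $c_1\ge6/c$ and $c_3\ge1$. Condition on $R$ and take $\rho=\rho_{cross}$. The third condition gives $k\rho\le1$, hence $t\ge c\delta^3k$. The first then gives $t\ge6\log N$, and the claim follows with $c_4=c/2$.
\end{proof}

The second condition was not used. The third in fact implies $k\rho\le\sqrt\delta$, in which case $t=c\delta^2k$. So Theorem \ref{original} remains true with $\delta^{-2}$ in the first condition and $\delta^2$ in the probability.

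As in \cite{oymak}, arbitrary points can first be flattened by the randomized Hadamard transform of Ailon and Chazelle \cite{ac}. Let $n\ge2$ be a power of two, let $H$ be the orthogonal Hadamard matrix, and let $b$ be a vector of independent uniform signs, independent of $A$.

\begin{corollary}\label{hadamard}
Let $N\ge2$, $C=6/c$ and $k\ge C\delta^{-2}\log N$. Consider \eqref{goal} with $AH\diag(b)$ in place of $A$.
\begin{enumerate}
\item If $k\le\delta^3n/(4C\log N\log(nN))$, then with probability at least $1-N^{-1}-N^{-3}$ it holds for all pairs.
\item If $k\le\delta^3n/(12C\log N\log n)$, then with probability at least $1-n^{-2}-N^{-3}$ it holds for all pairs from a subset of at least $(1-n^{-2})N$ points.
\end{enumerate}
\end{corollary}

\begin{proof}
The unit vectors $w_i=H\diag(b)v_i$ have the same angles as the $v_i$. Lemma \ref{hoeffding} gives $\Pro(\|w_i\|_\infty>\rho)\le2ne^{-n\rho^2/2}$. For the first claim take $\rho^2=4\log(nN)/n$. By a union bound, all $w_i$ satisfy $\|w_i\|_\infty\le\rho$ except with probability $N^{-1}$. For the second take $\rho^2=12\log(n)/n$. Each $w_i$ fails this bound with probability at most $n^{-4}$, so by Markov's inequality at most $n^{-2}N$ of them fail, except with probability $n^{-2}$. In both cases $t\ge6\log N$. Condition on $b$ and apply Theorem \ref{main} to the points with $\|w_i\|_\infty\le\rho$.
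\end{proof}

The two ranges of $k$ are nonempty when $\log^2N\log(nN)\lesssim\delta^5n$ and $\log^2N\log n\lesssim\delta^5n$, respectively. They cover the $n^{1/3}$ and $n^{1/2}$ regimes for $\log N$ treated in \cite{oymak}, where an upper bound on $k$ enters through Condition \ref{cond}.

\section{Conclusions and Open Problems}

On a pair of incoherent points, a circulant projection with few rows is a small perturbation of a dense Gaussian one, and this alone accounts for the embedding theorem. The argument leaves two questions raised in \cite{oymak} unanswered.
\begin{itemize}
\item {\bf Larger point sets:} In Theorem \ref{main} we always have $t\le1/\rho\le\sqrt n$, so the result does not reach beyond $\log N\sim\sqrt n$.
\item {\bf Rademacher modulation:} Our proof concentrates a Lipschitz function of $r$ that need not be convex. This step would have to be replaced if $r$ were a vector of signs.
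\end{itemize}

The next two sections prove Theorem \ref{main}, using the textbook facts stated in Appendix \ref{standard}. For matrices, $X^*$ is the transpose, $\|X\|$ is the spectral norm, and $\langle X,Y\rangle=\tr(X^*Y)$ is the inner product that defines the Frobenius norm $\|X\|_F$. We set $\sgn(0)=1$.

\section{Coupling the Projection with a Gaussian Vector}

Each coordinate of $Ax$ is a bilinear form in $h$ and $r$. The following lemma applies to any family of such forms.

\begin{lemma}\label{coupling}
Let $m\le n$, and let $T_1,\dots,T_m\in\R^{n\times n}$ satisfy $\|T_j\|\le\rho$. For independent $h,r\sim\Nn(0,I_n)$, define $z\in\R^m$ and $\Sigma\in\R^{m\times m}$ by
\[
z_j=h^*T_jr,\qquad \Sigma_{ij}=\langle T_i,T_j\rangle.
\]
There is a random vector $g\sim\Nn(0,\Sigma)$ such that, for every $t\ge1$,
\[
\Pro\big(\|z-g\|_2>7m\rho\sqrt t\,\big)\le e^{-m}+e^{-t}.
\]
\end{lemma}

\begin{proof}
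Put $M=M(r)=[T_1r\ \cdots\ T_mr]$, so that $z=M^*h$. The set
\[
\K=\{Q\in\R^{n\times m}:Q^*Q=\Sigma\}
\]
is compact, and it is nonempty because $m\le n$. Let $\Delta=\Delta(r)$ be the Frobenius distance from $M$ to $\K$. Let $Q=Q(r)$ be a nearest point, say the lexicographically first, and define $g=Q^*h$. Conditionally on $r$, the law of $g$ is $\Nn(0,\Sigma)$. Hence this is also its unconditional law.

\smallskip
\noindent{\bf The mean of $\Delta$.} Choose matrices $E_1,\dots,E_m\in\R^{n\times n}$, orthonormal for $\langle\cdot,\cdot\rangle$, whose span contains every $T_j$. Set $B_{ij}=\langle E_i,T_j\rangle$ and $\Phi=[E_1r\ \cdots\ E_mr]$. Since $T_j=\sum_iB_{ij}E_i$, we have $M=\Phi B$ and $B^*B=\Sigma$.

Take a polar decomposition $\Phi=US$, where $U^*U=I_m$ and $S=(\Phi^*\Phi)^{1/2}$. Then $UB\in\K$. As $S$ is positive semidefinite, multiplication by $S+I$ shortens no vector. Therefore
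\begin{equation}\label{key}
\Delta\le\|M-UB\|_F=\|(S-I)B\|_F\le\|(S^2-I)B\|_F=\|\Phi^*M-B\|_F.
\end{equation}
The $(i,j)$ entry of $\Phi^*M-B$ is $r^*E_i^*T_jr-\tr(E_i^*T_j)$. By Lemma \ref{identities}(a), its second moment is at most
\begin{equation}\label{entry}
2\|E_i^*T_j\|_F^2\le2\|E_i\|_F^2\|T_j\|^2\le2\rho^2.
\end{equation}
Summing over the $m^2$ entries gives $\E\Delta\le(\E\Delta^2)^{1/2}\le\sqrt2\,m\rho$.

\smallskip
\noindent{\bf Concentration in $r$.} We have $\|M(r)-M(r')\|_F\le\sqrt m\,\rho\,\|r-r'\|_2$, and the distance to a fixed set is $1$-Lipschitz. Thus $\Delta$ is $\sqrt m\,\rho$-Lipschitz. By Lemma \ref{lipschitz}, except with probability $e^{-m}$,
\[
\Delta\le\sqrt2\,m\rho+\sqrt m\,\rho\sqrt{2m}=2\sqrt2\,m\rho.
\]

\noindent{\bf Concentration in $h$.} Fix $r$. As a function of $h$, the norm $\|z-g\|_2=\|(M-Q)^*h\|_2$ is $\Delta$-Lipschitz and has second moment $\Delta^2$. By Lemma \ref{lipschitz}, it is at most $(1+\sqrt{2t})\Delta$ except with probability $e^{-t}$. The claim follows because $2\sqrt2\,(1+\sqrt{2t})\le7\sqrt t$ for $t\ge1$.
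\end{proof}

No matrix was inverted, so $\Sigma$ may be singular. Also, \eqref{entry} does not require the $E_i$ to have small spectral norm. This is why nearly equal or nearly opposite points need no separate treatment, and why differences of points need not be incoherent.

\section{Final perturbation analysis}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a pair $x,y$ and put $\eta=\delta/6$. The choice of $t$ ensures that
\begin{equation}\label{choice}
t\le2\eta^2k\le2k\qquad\text{and}\qquad(14k\rho)^2t\le\eta^3k.
\end{equation}
We may assume $t\ge1$, since otherwise $5e^{-t}>1$. Then $k\rho^2\le c$. As $x$ is a unit vector, $\rho^2\ge1/n$, and so $2k\le n$.

\smallskip
\noindent{\bf $\bullet$ Passing to Gaussian measurements.} Let $P$ be the cyclic shift, $(Pu)_j=u_{j+1}$. For $1\le i\le k$ define
\[
T_i=P^{s_i}\diag(x),\qquad T_{k+i}=P^{s_i}\diag(y).
\]
Then $\|T_j\|\le\rho$, and the vector $z=(h^*T_jr)_{j=1}^{2k}$ is exactly $(Ax,Ay)$. Lemma \ref{coupling} with $m=2k$, together with \eqref{choice}, provides $g\sim\Nn(0,\Sigma)$ such that, except with probability $2e^{-t}$,
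\begin{equation}\label{close}
\|z-g\|_2^2\le\eta^3k.
\end{equation}
Matrices $T_j$ with different shifts are supported on disjoint cyclic diagonals, so their inner product is zero. Moreover, $\|T_j\|_F=1$ and $\langle T_i,T_{k+i}\rangle=x^*y$. Hence $(g_i,g_{k+i})$, $1\le i\le k$, are independent pairs of standard normal variables, each pair having correlation $x^*y$.

\smallskip
\noindent{\bf $\bullet$ Counting sign changes.} The signs within a pair differ with probability $\ang(x,y)$, by Lemma \ref{identities}(b). Also $\Pro(|g_j|\le\eta)\le\eta$, since the standard normal density is below $1/2$. Apply Lemma \ref{hoeffding} to the $k$ indicators of differing signs, and to the $k$ variables $\frac12(\mathbf 1_{|g_i|\le\eta}+\mathbf 1_{|g_{k+i}|\le\eta})$. Except with probability $3e^{-2\eta^2k}\le3e^{-t}$, we obtain
\begin{equation}\label{counts}
\big|\#\{i\le k:\sgn g_i\ne\sgn g_{k+i}\}-k\ang(x,y)\big|\le\eta k,
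\qquad
\#\{j\le2k:|g_j|\le\eta\}\le4\eta k.
\end{equation}

Suppose that \eqref{close} and \eqref{counts} hold. If $\sgn z_j\ne\sgn g_j$, then $|g_j|\le\eta$ or $|z_j-g_j|>\eta$. The number of such indices $j$ is therefore at most
\[
4\eta k+\eta^{-2}\|z-g\|_2^2\le5\eta k.
\]
Changing one sign changes the Hamming distance between the two halves of a sign vector by one. Consequently
\[
\big|d_H(\sgn(Ax),\sgn(Ay))-k\ang(x,y)\big|\le\eta k+5\eta k=\delta k.
\]
Thus \eqref{goal} fails with probability at most $5e^{-t}$. The probability that it fails for some pair is at most $5\binom N2e^{-t}\le N^3e^{-t}$, which is at most $e^{-t/2}$ when $t\ge6\log N$.
\end{proof}

\appendix
\section{Standard results}\label{standard}

\begin{lemma}[{Gaussian concentration \cite[Theorem 5.6]{blm}}]\label{lipschitz}
Let $\xi\sim\Nn(0,I_n)$ and let $f:\R^n\to\R$ be $L$-Lipschitz. For every $t>0$,
\[
\Pro\big(f(\xi)>\E f(\xi)+L\sqrt{2t}\,\big)\le e^{-t}.
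\]
\end{lemma}

\begin{lemma}[{Hoeffding's inequality \cite[Theorem 2.8]{blm}}]\label{hoeffding}
Let $X$ be a finite sum of independent random variables, the $i$th of which takes values in an interval of length $\ell_i$. For every $u>0$, each of $\Pro(X-\E X>u)$ and $\Pro(X-\E X<-u)$ is at most $\exp(-2u^2/\sum_i\ell_i^2)$.
\end{lemma}

\begin{lemma}\label{identities}
{\rm(a)} If $\xi\sim\Nn(0,I_n)$ and $W\in\R^{n\times n}$, then $\E(\xi^*W\xi-\tr W)^2\le2\|W\|_F^2$.

\noindent{\rm(b)} Two jointly Gaussian standard normal variables with correlation $\cos\theta$, where $0\le\theta\le\pi$, have different signs with probability $\theta/\pi$.
\end{lemma}

\begin{proof}
(a) Replacing $W$ by $(W+W^*)/2$ preserves the left side and does not increase the right side. If $W$ is symmetric with eigenvalues $\lambda_i$, rotation invariance shows that the left side equals $\E(\sum_i\lambda_i(\xi_i^2-1))^2=2\sum_i\lambda_i^2$.

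(b) Realize the variables as the inner products of $\xi\sim\Nn(0,I_2)$ with two unit vectors at angle $\theta$. The direction of $\xi$ is uniform on the circle, and the signs differ on two arcs of length $\theta$.
\end{proof}

\end{document}
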